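# Large deviation theorems for empirical fields under exact conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. field on a large cube in $\mathbb Z^d$, with values in a standard Borel space, is conditioned on the exact value which a statistic takes on an ergodic field of finite specific information. The statistic is Borel and translation covariant, and depends on the contents of a subcube only through its own value on that subcube. It is proved that the empirical field then obeys an almost sure large deviation principle in the $\tau$-topology, with a convex rate function given by a variational formula. This covers group-valued energies of finite range, recorded together with the boundary spins, and products in noncommutative semigroups. The proof rests on an ergodic theorem for processes which are superadditive outside events of exponentially small probability. For energies in $\mathbb Z^{p_1}\times\mathbb R^{p_2}$ the rate is identified under nondegeneracy and integrability conditions. For bounded energies of this kind, equivalence of ensembles follows on almost every exact energy surface, also at phase transitions.

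*Key words and phrases.* Large deviations, empirical fields, Kullback–Leibler information, microcanonical ensemble, conditional tests, superadditive ergodic theorem.

## 1. Introduction

Let $P$ be a probability measure (pm) on a standard Borel space $S$, and let $d\ge1$. A *cube* is a translate of $V_n=\{0,\dots,n-1\}^d$. We write $\theta^i$ for the shifts on $S^{\mathbb Z^d}$, $\Lambda$ for the set of stationary pms on this space, and $R_V$ for the marginal of $R$ on $S^V$. A *local function* is a bounded Borel function $f$, real or vector valued, of the coordinates in some $V_r$. The topology $\tau$ on $\Lambda$ is generated by the maps $R\mapsto Rf=\int f\,dR$. With $K$ denoting Kullback–Leibler information, the specific information of $R\in\Lambda$ is
$$h(R)=\lim_{n\to\infty}n^{-d}K(R_{V_n},P^{V_n}).$$
The *empirical field* $\hat R_n\in\Lambda$ of $x\in S^{V_n}$ is the uniform distribution on the $n^d$ shifts of the periodic extension of $x$.

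For a function $J$ on $\Lambda$ put $J(\Omega)=\inf_\Omega J$. We consider only sets $\Omega\subset\Lambda$ for which the events $\{\hat R_n\in\Omega\}$ are Borel. Random pms $\gamma_n$ on $S^{V_n}$ are said to obey the *large deviation principle* (LDP) with rate $J$ if, for each such $\Omega$, almost surely
$$-J(\operatorname{int}_\tau\Omega)\le\liminf n^{-d}\log\gamma_n\{\hat R_n\in\Omega\}\le\limsup n^{-d}\log\gamma_n\{\hat R_n\in\Omega\}\le-J(\operatorname{cl}_\tau\Omega).\tag{1.1}$$
The null set may depend on $\Omega$.

Groeneboom, Oosterhoff and Ruymgaart (1979) showed that Sanov's theorem holds in the topology of setwise convergence with no restriction on $P$, and applied it to linear functions of the empirical pm. The corresponding theorem for fields is (1.1) with $\gamma_n=P^{V_n}$ and $J=h$. See Föllmer and Orey (1988), Olla (1988) and, for the topology $\tau$, Georgii (1993).

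Many of the probabilities for which such theorems are wanted are conditional. An exact test of a composite hypothesis fixes a sufficient statistic, and the microcanonical ensemble fixes the energy. The conditioning event often has probability zero, and then the unconditional theorem gives no information. Earlier work deals with this in three ways.

(i) The exact value is replaced by a shell of positive width, as in Csiszár (1984), Deuschel, Stroock and Zessin (1991), Georgii (1993), Cattiaux and Gozlan (2007) and Nam (2020). This can change the answer completely (Example 5.1).

(ii) A local limit theorem or a special form of the statistic is used, as in Dobrushin and Tirozzi (1977), Diaconis and Freedman (1988), Georgii (1995) and Gamboa, Klein and Prieur (2012).

(iii) One conditions site by site, so that the conditional law is again a product, as in Comets (1989) and Seppäläinen (1993).

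Here we ask only for an algebraic property of the statistic. For each cube $V$ let $U_V$ be a Borel map from $S^V$ into a standard Borel space, the same map for all translates of $V$. The family $U$ is called *composable* if, for cubes $W\subset V$,
$$x=x'\text{ off }W,\quad U_W(x)=U_W(x')\quad\Longrightarrow\quad U_V(x)=U_V(x').\tag{1.2}$$

For a function $\phi$ on $S^{V_r}$ put $V^\circ=\{i:i+V_r\subset V\}$ and $\Sigma_V\phi=\sum_{i\in V^\circ}\phi\circ\theta^i$. Translates of $V_r$ are called *windows*. The *boundary* $\partial V$ consists of the sites of $V$ which lie in a window not contained in $V$. The following statistics are composable.

(a) An energy with the boundary spins, $(\Sigma_V\phi,x_{\partial V})$, where $\phi$ is any Borel map into a standard Borel abelian group.

(b) For $d=1$, the ordered product of the observations in a standard Borel semigroup, for instance a product of matrices.

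(c) All the outputs $\phi(\theta^ix)$, $i\in V^\circ$, of a sliding window, together with $x_{\partial V}$.

(d) The boundary response matrix of an electrical network whose conductances are the observations.

In general none of these is a symmetric function of the observations.

A conditional law is defined only almost everywhere, so the value on which we condition has to be typical in some sense. We take it from data $Y$ with an ergodic law $Q\in\Lambda$, $h(Q)<\infty$, and put
$$\gamma_n=P^{V_n}\big(\,\cdot\mid U_{V_n}=U_{V_n}(Y)\big).\tag{1.3}$$
This is the null distribution used by a conditional test when the alternative $Q$ is true. It is well defined almost surely because $Q_V\ll P^V$.

A Markov kernel $\kappa$ on $S^{V_k}$ is called *conservative* if $\kappa(y,\cdot)$ is carried by $\{U_{V_k}=U_{V_k}(y)\}$ for $Q$-almost all $y$. Tile $\mathbb Z^d$ by the cubes $ki+V_k$, apply $\kappa$ to $Y$ independently on each tile, and shift the result by a uniform element of $V_k$. Call the resulting stationary law $Q^\kappa$. Let $\mathcal C$ be the set of all these *accessible* laws, and define
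$$h_*=h(\mathcal C),\qquad I(R)=\sup_{O}h(\mathcal C\cap O),\qquad J=I-h_*,\tag{1.4}$$
where $O$ runs through the $\tau$-neighborhoods of $R$. Thus $I$ is the lower semicontinuous envelope of the restriction of $h$ to $\mathcal C$. Our main result (Theorem 4.1) is the following.

*For every composable statistic and every ergodic $Q$ with $h(Q)<\infty$, the conditional laws (1.3) obey the LDP with the rate $J$ of (1.4). The logarithmic likelihood ratio of the statistic, divided by $n^d$, converges almost surely to $h_*$.*

No continuity, moment, lattice or density condition is placed on the statistic. A constant statistic gives back the unconditional theorem. For $U_V(x)=x$ and $d=1$, the second assertion is the ergodic theorem for densities of Barron (1985) with an i.i.d. reference law.

The usual superadditivity argument (Lanford (1973)) is not available for (1.3). Given the statistic on a large cube, prescribed values on its subcubes typically have probability zero. We show that the required inequality nevertheless holds at the data, outside an event of exponentially small probability, and that this is enough for an ergodic theorem.

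Section 2 contains preliminary lemmas and Section 3 the ergodic theorem. The main result is proved in Section 4 and applied there to Gibbs fields, Markov chains and conditional tests. In general the rate is known only through (1.4). In Section 5 it is identified for nondegenerate finite-dimensional energies, and deterministic energy levels are also treated.

## 2. Preliminaries

The information $K$ is convex and does not increase when a kernel is applied to both arguments. The information of a mixture of $N$ pms is at least the mixture of their informations minus $\log N$. If $\nu$ has marginals $\nu_i$, then
$$K(\nu,\otimes\mu_i)=K(\nu,\otimes\nu_i)+\textstyle\sum K(\nu_i,\mu_i).\tag{2.1}$$
For every event $A$,
$$\nu(A)\log\{1/\mu(A)\}\le K(\nu,\mu)+\log2.\tag{2.2}$$
The limit defining $h$ is also a supremum, $h$ is affine, and the level sets $\{h\le c\}$ are $\tau$-compact (Georgii (1988), Theorem 15.12 and Proposition 15.14).

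In Sections 2 to 4, $U$ is composable, $Q$ is ergodic and $h(Q)<\infty$. The symbols $\Pr$ and $E$ refer to $Y$, while $E_P$ refers to the product measure. We use the maximum norm on $\mathbb Z^d$ and on Euclidean spaces. The identity kernel shows that $Q\in\mathcal C$, so $h_*<\infty$.

**Lemma 2.1.** *Let $\kappa$ be conservative on $S^{V_k}$, let $\nu=Q_{V_k}\kappa$, and let $f$ be local.*

(a) *The kernel $\kappa^{(m)}$ which applies $\kappa$ independently to the $m^d$ tiles of $V_{km}$ is conservative. With $\nu_m=Q_{V_{km}}\kappa^{(m)}$,*
$$(km)^{-d}\nu_m(\Sigma_{V_{km}}f)\to Q^\kappa f,\qquad(km)^{-d}K(\nu_m,P^{V_{km}})\to h(Q^\kappa).$$

(b) *There are constants $c_f$ and $\varepsilon_k\to0$, not depending on $\kappa$, such that*
$$|Q^\kappa f-k^{-d}\nu(\Sigma_{V_k}f)|\le c_f/k,\qquad h(Q^\kappa)\le k^{-d}K(\nu,P^{V_k})+\varepsilon_k.$$

**Proof.** Applying (1.2) to one tile after another shows that $\kappa^{(m)}$ is conservative. The statements about $f$ follow by counting the windows which cross the boundary of a cube.

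Before the random shift the modified field is periodic. By superadditivity its information per site has a limit along the cubes $V_{km}$. Since information increases with the set of sites, every shift of the field has this same limit along all cubes. Mixing the $k^d$ shifts changes the information by at most $d\log k$. This proves (a).

By (2.1) and monotonicity under kernels,
$$K(\nu_m,P^{V_{km}})-m^dK(\nu,P^{V_k})\le K(Q_{V_{km}},Q_{V_k}^{\otimes m^d})=K(Q_{V_{km}},P^{V_{km}})-m^dK(Q_{V_k},P^{V_k})$$
whenever $K(\nu,P^{V_k})<\infty$. Hence (b) holds with $\varepsilon_k=h(Q)-k^{-d}K(Q_{V_k},P^{V_k})$. □

**Lemma 2.2.** *The function $I$ is convex, has compact level sets and satisfies $I\ge h$.*

**Proof.** Since $h$ is lower semicontinuous, $I\ge h$. The level sets of $I$ are closed, hence compact.

Let $R_j=Q^{\kappa_j}$ have tiles of side $k_j$, $j=1,2$, and let $0<\alpha<1$. On the cube of side $k_1k_2m$ the kernel $\kappa=\alpha\kappa_1^{(k_2m)}+(1-\alpha)\kappa_2^{(k_1m)}$ is conservative. As $m\to\infty$, Lemma 2.1 and the convexity of $K$ give
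$$Q^\kappa\to\alpha R_1+(1-\alpha)R_2,\qquad\limsup h(Q^\kappa)\le\alpha h(R_1)+(1-\alpha)h(R_2).$$
Thus $I(\alpha R_1+(1-\alpha)R_2)\le\alpha h(R_1)+(1-\alpha)h(R_2)$ for $R_1,R_2\in\mathcal C$. Every $R$ with $I(R)<\infty$ is the limit of a net in $\mathcal C$ along which $h$ tends to $I(R)$. Convexity now follows from the lower semicontinuity of $I$. □

For a local $f$ with values in $\mathbb R^j$, a point $z\in\mathbb R^j$ and an integer $N\ge0$ put
$$F_V=-N\,\big|\Sigma_Vf-|V|z\big|.\tag{2.3}$$
The first part of the next lemma is a form of Bryc's inverse to Varadhan's lemma (Dembo and Zeitouni (1998), Section 4.4). The second part follows the compactness argument of Groeneboom, Oosterhoff and Ruymgaart (1979). The limits and the function $J$ in it may be random.

**Lemma 2.3.** *Let $\gamma_n$ be random pms on $S^{V_n}$. Suppose that for all $f,z,N$, almost surely,*
$$n^{-d}\log\textstyle\int\exp(F_{V_n})\,d\gamma_n\to\psi_f(z,N).$$

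(a) *For each $f$, almost surely, the laws of $\hat R_nf$ under $\gamma_n$ satisfy the large deviation bounds in $\mathbb R^j$ with the lower semicontinuous rate $J_f(z)=-\lim_N\psi_f(z,N)$.*

(b) *Suppose that $J$ has compact level sets, that $\{J<\infty\}\subset\{h<\infty\}$, and that for each $f$, almost surely, $J_f(z)=J(\{R:Rf=z\})$ for all $z$. Then $\gamma_n$ obeys the LDP with rate $J$.*

**Proof.** (a) The expressions are $N$-Lipschitz in $z$. So almost surely they converge for all $z$ and $N$ simultaneously, with limits continuous in $z$. Replacing $\Sigma_{V_n}f$ by $n^d\hat R_nf$ changes $F_{V_n}$ by $O(n^{d-1})$. After this replacement, with $B=\{|\hat R_nf-z|<\eta\}$,
$$e^{-N\eta n^d}\gamma_n(B)\le\textstyle\int\exp(F_{V_n})\,d\gamma_n\le\gamma_n(B)+e^{-N\eta n^d}.$$
Hence $\liminf n^{-d}\log\gamma_n(B)\ge-J_f(z)$ and $\limsup n^{-d}\log\gamma_n(B)\le\psi_f(z,N)+N\eta$. Since $f$ is bounded, a finite covering by small balls gives the upper bound for closed sets.

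(b) Countably many local functions separate the points of $\Lambda$, so the compact sets $\{h\le c\}$ are metrizable. The points of $\{h<\infty\}$ outside the boundary of $\Omega$ can therefore be covered by countably many basic open sets, each contained in $\Omega$ or disjoint from it. Discard the null sets belonging to all finite collections of the local functions which define these sets.

The lower bound in (1.1) now follows from (a). If $c<J(\operatorname{cl}_\tau\Omega)$, finitely many of the basic sets disjoint from $\Omega$ cover $\{J\le c\}$. Their union has the form $\{R:Rf\in O\}$ with $O$ open. Applying (a) to the complement of $O$ bounds the upper limit by $-c$. □

## 3. An ergodic theorem

A *packing* of a cube $V$ is a family of disjoint subcubes. Random variables or events indexed by cubes are called *covariant* if translating the cube has the same effect as shifting $Y$.

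The theorems of Kingman (1968) and Akcoglu and Krengel (1981) require superadditivity to hold surely, and that of Derriennic (1983) allows errors with controlled means. In the following theorem it may fail by any amount on an exponentially unlikely event. The covering and counting argument is adapted from the proof of the Shannon–McMillan–Breiman theorem by Ornstein and Weiss (1983).

**Theorem 3.1.** *Let $w_V$ be covariant real random variables. Suppose that for each $\varepsilon>0$ there are $\delta>0$ and covariant events $G_V$ with the following properties.*

(i) *Almost surely $G_{V_n}$ occurs for all large $n$.*

(ii) *For every cube $V$ and every packing $W_1,\dots,W_m$ with $\sum|W_i|\ge(1-\delta)|V|$,*
$$\Pr\Big(G_V\cap\bigcap_iG_{W_i}\cap\Big\{w_V<\sum_iw_{W_i}-\varepsilon|V|\Big\}\Big)\le e^{-\delta|V|}.$$

*Then $n^{-d}w_{V_n}$ converges almost surely to a constant in $[-\infty,\infty]$.*

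**Proof.** Let $c^*$ be the essential supremum of $\limsup n^{-d}w_{V_n}$. We may assume $c^*>-\infty$. Fix a real $c<c^*$ and $\varepsilon\in(0,1)$. Decreasing $\delta$ preserves (ii), so let $\delta\le\varepsilon$. Call a cube $W$ *heavy* if $G_W$ occurs and $w_W>c|W|$.

We first make (ii) hold for many packings at once. A packing is determined by the set of lowest corners and the set of highest corners of its cubes. Indeed, moving diagonally from a lowest corner, the first highest corner met belongs to the same cube. So the number of packings of $V_n$ by cubes of side at least $k_1$ is at most
$$\Big(\sum_{j\le(n/k_1)^d}\binom{n^d}{j}\Big)^2\le e^{\delta n^d/2}$$
if $k_1$ is large enough. By (i), (ii) and the Borel–Cantelli lemma, the following is true almost surely for all large $n$. If $V_n$ has a packing by heavy cubes of side at least $k_1$ which leaves at most $\delta n^d$ sites uncovered, then
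$$w_{V_n}\ge(c-|c|\delta-\varepsilon)n^d.\tag{3.1}$$

It remains to construct such a packing. Say that a cube is *near* a site if its distance from the site is at most its side. With positive probability infinitely many $V_n$ are heavy. By ergodicity there is almost surely an $i$ such that infinitely many $i+V_n$ are heavy. Thus almost surely there are arbitrarily large heavy cubes near the origin.

Choose $\eta>0$ with $2\eta+(1+4\eta)^d-1\le\delta/2$ and an integer $s>2\cdot5^d/\delta$. Choose successively $k_1\le l_1<k_2\le\dots\le l_s$, with $k_{j+1}\ge l_j/\eta$, so that the origin is good with probability greater than $1-\eta$. Here a site is *good* if for each $j\le s$ there is a heavy cube near it with side in $[k_j,l_j]$. By the pointwise ergodic theorem, almost surely for large $n$ at most $\eta n^d$ sites of $V_n$ are not good.

We select cubes in stages $j=s,s-1,\dots,1$. At stage $j$, a *candidate* is a good site of $V_n$ at distance more than $2l_j$ from the complement of $V_n$ and from the cubes already selected. These cubes have sides at least $l_j/\eta$. Hence, for large $n$, the number of uncovered sites which are not candidates is at most
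$$\{2\eta+(1+4\eta)^d-1\}n^d\le\delta n^d/2.$$

Attach to each candidate a heavy cube near it with side in $[k_j,l_j]$. This cube lies in the uncovered part of $V_n$. Go through these cubes in order of decreasing side, and keep each one that is disjoint from those already kept. Every candidate is then within distance $2k$ of a kept cube of some side $k$. So the kept cubes cover at least $5^{-d}$ times as many sites as there are candidates.

As long as more than $\delta n^d$ sites are uncovered, each stage therefore covers at least $5^{-d}\delta n^d/2$ new sites. This cannot happen $s$ times, so the required packing exists. Thus (3.1) holds for all large $n$. Let $\varepsilon\downarrow0$ and $c\uparrow c^*$. □

Let $q_V=dQ_V/dP^V$, and let $L_V=E_P(q_V\mid U_V)$ be the likelihood ratio of the statistic. For a bounded Borel function $F$ on $S^V$ put
$$w(V,F)=\log E_P(e^F\mid U_V)(Y)-\log L_V(Y).$$
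The next lemma supplies the superadditivity. The term $\log L_V$ has to be included for it to hold.

**Lemma 3.1.** *Let $W_1,\dots,W_m$ be a packing of $V$ and let $s>0$. Let $F$ and $F_i$ be bounded Borel functions on $S^V$ and $S^{W_i}$ with $F\ge\sum F_i-s$. Then*
$$\Pr\Big\{q_V(Y)\le e^s\prod_iq_{W_i}(Y),\quad w(V,F)<\sum_iw(W_i,F_i)-3s\Big\}\le e^{-s}.$$

**Proof.** Let $\mathcal G$ be the $\sigma$-field generated by the $U_{W_i}$ and the coordinates outside the $W_i$. By (1.2), $U_V$ is constant on the atoms of $\mathcal G$. A Borel map on a standard Borel space which is constant on the atoms of a countably generated sub-$\sigma$-field is measurable for that $\sigma$-field (Blackwell (1956)). So $U_V$ is $\mathcal G$-measurable.

Put $Z=E_P(e^F\mid U_V)$ and $Z_i=E_P(e^{F_i}\mid U_{W_i})$. By independence,
$$E_P(\textstyle\prod q_{W_i}\mid\mathcal G)=\prod L_{W_i},\qquad E_P(\prod e^{F_i}\mid\mathcal G)=\prod Z_i.$$
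The second identity gives $E_P(\prod Z_i\mid U_V)\le e^sZ$.

The inequality for $w$ in the lemma coincides almost surely with the event
$$B=\{Z\textstyle\prod L_{W_i}<e^{-3s}L_V\prod Z_i\}\in\mathcal G.$$
Hence the probability in question is at most
$$e^sE_P(1_B\textstyle\prod q_{W_i})=e^sE_P(1_B\prod L_{W_i})\le e^{-2s}E_P(L_VZ^{-1}\prod Z_i)\le e^{-s}E_PL_V=e^{-s}.\qquad\square$$

**Lemma 3.2.**

(a) *$n^{-d}\log q_{V_n}(Y)\to h(Q)$ almost surely and in $L^1$.*

(b) *$n^{-d}\log L_{V_n}(Y)$ converges almost surely and in $L^1$ to a finite constant $\ell$.*

(c) *For the conditional laws (1.3), the limits $\psi_f(z,N)$ of Lemma 2.3 exist, are nonrandom, and are concave in $z$.*

**Proof.** (a) For every packing, including the empty one, and every $t>0$,
$$\Pr\{q_V(Y)<e^{-t}\textstyle\prod q_{W_i}(Y)\}\le e^{-t}E_P\prod q_{W_i}=e^{-t}.\tag{3.2}$$
Theorem 3.1 gives an almost sure constant limit $h'$. By (3.2) the negative parts of $n^{-d}\log q_{V_n}(Y)$ tend to zero in $L^1$. Fatou's lemma then gives $h'\le h(Q)$.

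Now apply (3.2) to the tiling of $V_{km}$ by cubes of side $k$. By the mean ergodic theorem, $(km)^{-d}\sum\log q_{W_i}(Y)$ converges in $L^1$ to a variable with mean $k^{-d}K(Q_{V_k},P^{V_k})$. By (3.2) this variable is at most $h'$. So $h'=h(Q)$, and Scheffé's lemma gives convergence in $L^1$.

(b) and (c). We apply Theorem 3.1 to $w_V=w(V,F_V)$, with $F_V$ as in (2.3). Given $\varepsilon$, let $G_V$ be the event
$$\big|\log q_V(Y)-h(Q)|V|\big|\le\varepsilon|V|/9$$
if $V$ has side at least $k_0$, and let $G_V$ be empty otherwise. Condition (i) holds by (a).

Consider a packing by cubes of side at least $k_0$ which covers at least $(1-\delta)|V|$ sites. If $f$ depends on $V_r$, the triangle inequality gives
$$F_V\ge\textstyle\sum F_{W_i}-N\{\delta|z|+(\delta+dr/k_0)\sup|f|\}\,|V|.$$
If $G_V$ and all $G_{W_i}$ occur, then also
$$\log q_V(Y)-\textstyle\sum\log q_{W_i}(Y)\le\{\delta h(Q)+2\varepsilon/9\}|V|.$$
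For large $k_0$ and small $\delta\le\varepsilon/3$, both errors are at most $s=\varepsilon|V|/3$. Lemma 3.1 then gives (ii). Hence $n^{-d}w(V_n,F_{V_n})$ converges almost surely to a constant.

The case $N=0$ shows that $n^{-d}\log L_{V_n}(Y)$ converges. We have $E\{1/L_V(Y)\}\le1$ and $E\{L_V(Y)/q_V(Y)\}\le1$. Together with (a), this makes the sequence uniformly integrable, which proves (b). Adding it to $n^{-d}w(V_n,F_{V_n})$ shows that $\psi_f(z,N)$ exists and is constant.

For concavity let $z=(z_1+z_2)/2$. Split $V=V_{2n}$ into $2^d$ cubes $W_i$ of side $n$. Define $F_i$ by (2.3), with $z_1$ on half of these cubes and $z_2$ on the others. Then $F_V\ge\sum F_i-O(n^{d-1})$. By stationarity, the limits already found hold in probability on each $W_i$. Lemma 3.1 with $s=\varepsilon|V|$ therefore gives
$$\psi_f(z,N)-\ell\ge\tfrac12\psi_f(z_1,N)+\tfrac12\psi_f(z_2,N)-\ell-3\varepsilon.$$
Since $\psi_f$ is continuous in $z$, it is concave. □

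## 4. Basic results

**Theorem 4.1.** *Let $U$ be composable and let $Y$ have an ergodic law $Q$ with $h(Q)<\infty$. Then the conditional laws (1.3) obey the LDP with the rate $J$ of (1.4). This rate is convex and has compact level sets. Moreover, almost surely and in $L^1$,*
$$n^{-d}\log L_{V_n}(Y)\to h_*.\tag{4.1}$$

**Proof.** Let $f$ be a real local function and write $V=V_n$. Let $\nu$ be a pm on $S^V$ under which $U_V$ has the same law as under $Q$. By the chain rule, $K(\nu,P^V)$ is the sum of $E\log L_V(Y)$ and the mean information of the conditional laws given $U_V$. Jensen's inequality, applied to these conditional laws, yields
$$\nu(\Sigma_Vf)-K(\nu,P^V)\le E\,w(V,\Sigma_Vf).\tag{4.2}$$
Equality holds for $\nu=Q_V\kappa_n$, where $\kappa_n(y,\cdot)$ is proportional to $\exp(\Sigma_Vf)\,P^V(\cdot\mid U_V=U_V(y))$. The kernel $\kappa_n$ is conservative.

By Lemmas 3.2 and 2.3(a), each $\hat R_nf$, also for vector valued $f$, satisfies the large deviation bounds with a nonrandom convex rate $J_f$. By Varadhan's lemma,
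$$n^{-d}\log\textstyle\int\exp(t\cdot\Sigma_{V_n}f)\,d\gamma_n\to\sup_z\{t\cdot z-J_f(z)\}\tag{4.3}$$
almost surely, and in mean since the sequence is bounded. In view of Lemma 3.2(b), for real $f$ the variables $n^{-d}w(V_n,\Sigma_{V_n}f)$ converge almost surely and in mean to a constant $\Psi(f)$. We claim that
$$\Psi(f)=\sup_{R\in\mathcal C}\{Rf-h(R)\}.\tag{4.4}$$

For $R=Q^\kappa$, insert the pms $\nu_m$ of Lemma 2.1(a) in (4.2). This gives $Rf-h(R)\le\Psi(f)$. Conversely, Lemma 2.1(b) and the case of equality in (4.2) give
$$Q^{\kappa_n}f-h(Q^{\kappa_n})\ge n^{-d}E\,w(V_n,\Sigma_{V_n}f)-c_f/n-\varepsilon_n.$$
This proves (4.4). Taking $f=0$ we find $\ell=h_*$, which is (4.1).

Since $R\mapsto Rf$ is continuous, the supremum in (4.4) equals $\sup_{R\in\Lambda}\{Rf-I(R)\}$. For vector valued $f$, (4.3) therefore gives
$$\sup_z\{t\cdot z-J_f(z)\}=\sup_{R\in\Lambda}\{t\cdot Rf-J(R)\}\quad\text{for all }t.$$
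By Lemma 2.2 the function $z\mapsto J(\{R:Rf=z\})$ is convex and lower semicontinuous. So is $J_f$, and the two have the same conjugate. Hence they coincide, and Lemma 2.3(b) completes the proof. □

**Remark 4.1.** The theorem contains a conditioning principle. The set $\{J=0\}$ is nonempty, compact and convex, and it consists of the limits of accessible laws whose information tends to $h_*$. Under (1.3), the empirical field lies outside a given neighborhood of this set only with exponentially small probability.

**Remark 4.2.** Let $Y_1,Y_2,\dots$ be i.i.d. with law $Q_0$ in a standard Borel semigroup, and let $K(Q_0,P)<\infty$. Then (4.1) gives the almost sure convergence of $n^{-1}\log(dQ_0^{*n}/dP^{*n})(Y_1\cdots Y_n)$.

**Example 4.1.** The conclusion can fail without (1.2). Let $d=1$, let $P$ be uniform on $\{0,1\}$, and let $Y$ be i.i.d. with mean $\frac13$. Condition on all the sums $x_i+x_{i+1}$ modulo 2, but not on the boundary spins. The conditional law gives mass $\frac12$ to $Y$ and to $1-Y$. Its rate vanishes at two points and is infinite elsewhere, so it is not convex.

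The reference law need not be a product. Let $b:S^{V_r}\to[0,1]$ be Borel, and let $\mu_V$ be the pm proportional to $\prod_{i\in V^\circ}b(\theta^ix)\,P^V(dx)$. This covers Gibbs distributions for finite range potentials which are bounded below, hard cores included. For $d=1$ and $r=2$, conditioning on the end points, it covers the bridges of Markov chains with a bounded transition density with respect to $P$. No irreducibility or mixing is assumed.

**Corollary 4.1.** *In the situation of Theorem 4.1, suppose that $U_V$ includes $x_{\partial V}$ and that $\int\log b\,dQ>-\infty$. Then the laws $\mu_{V_n}(\cdot\mid U_{V_n}=U_{V_n}(Y))$ obey the LDP with a nonrandom convex rate having compact level sets.*

**Proof.** We use auxiliary variables in the manner of Edwards and Sokal (1988). Let $P'$ be the product of $P$ and Lebesgue measure on $S'=S\times[0,1]$. Put $Y'_i=(Y_i,\xi_ib(\theta^iY))$, where the $\xi_i$ are independent uniform variables, independent of $Y$. The field $Y'$ is ergodic, and its specific information with respect to $P'$ is at most $h(Q)-\int\log b\,dQ$. The statistic
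$$U'_V(x,v)=\big(U_V(x),\ (v_i)_{i\in V\setminus V^\circ},\ \#\{i\in V^\circ:v_i>b(\theta^ix)\}\big)$$
is composable, and its last component vanishes at $Y'$.

Integrating out $v$ shows that the $x$-marginal of $P'^V(\cdot\mid U'_V=U'_V(Y'))$ is the law in the corollary. Let $J'$ be the rate given by Theorem 4.1 for $P'$, $U'$ and $Y'$. Projection onto the $x$-coordinates is affine and $\tau$-continuous. So the LDP holds with the rate $\inf\{J'(R'):R'\text{ projects to }R\}$. □

Next we obtain exact Bahadur slopes of conditional tests. The unconditional counterpart is Theorem 3.2 of Groeneboom, Oosterhoff and Ruymgaart (1979).

**Corollary 4.2.** *In the situation of Theorem 4.1, let $T:\Lambda\to\mathbb R$ be $\tau$-continuous with $T(\hat R_n)$ Borel, and put $\Omega_t=\{T\ge t\}$. Let*
$$\pi_n=\gamma_n\{x:T(\hat R_n(x))\ge T(\hat R_n(Y))\}$$
*be the conditional $p$-value. If $t\mapsto J(\Omega_t)$ is right continuous at $t_0=T(Q)$, then $n^{-d}\log\pi_n\to-J(\Omega_{t_0})$ almost surely.*

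**Proof.** By the ergodic theorem $T(\hat R_n(Y))\to t_0$ almost surely. Each $\Omega_t$ is closed, and its interior contains $\Omega_{t'}$ for $t'>t$. Hence, for every $\eta>0$, all limit points of $n^{-d}\log\pi_n$ lie between $-J(\Omega_{t_0+\eta})$ and $-J(\Omega_{t_0-\eta})$. Left continuity of $t\mapsto J(\Omega_t)$ follows from the compactness of the level sets. □

## 5. Exact energy surfaces

Let $G=\mathbb Z^{p_1}\times\mathbb R^{p_2}\subset\mathbb R^p$, and let $\lambda$ be the product of counting measure and Lebesgue measure on $G$. Let $\phi:S^{V_r}\to G$ be Borel, and put
$$H_V=\Sigma_V\phi,\qquad U_V=(H_V,x_{\partial V}).$$
We call $V\setminus\partial V$ the *interior* of $V$. A window which meets the interior lies in $V$.

Throughout this section we assume that
$$|\phi(x)|\le\textstyle\sum_{j\in V_r}\rho(x_j)$$
for a Borel function $\rho:S\to[0,\infty)$. If $\phi$ is bounded we take $\rho$ constant. Let $\Lambda_\rho$ be the set of $R\in\Lambda$ with $h(R)<\infty$ and $\int\rho(x_0)\,dR<\infty$. Put $\Gamma_u=\{R\in\Lambda_\rho:R\phi=u\}$, and let $\Delta$ be the interior in $\mathbb R^p$ of the convex set $\{R\phi:R\in\Lambda_\rho\}$.

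We also assume the following minorization condition, in which $C=G\cap[0,1]^p$.

(M) *There are a cube $W$, a point $v_0\in G$, a constant $c>0$ and a Borel set $B$ with $P^{\partial W}(B)>0$ such that the law of $U_W$ under $P^W$ dominates $c\,\lambda\otimes P^{\partial W}$ on $(v_0+C)\times B$.*

**Remark 5.1.** If $G=\mathbb R^p$, it suffices that for some cube $W$ the law of $U_W$ is not singular with respect to $\lambda\otimes P^{\partial W}$. To see this, place $2j$ disjoint translates of $W$ in the interior of a larger cube, and condition on everything except their interiors. Their energies are then independent. The convolution of two nonzero absolutely continuous components is bounded below on a ball. On an event of positive probability the ball and the bound are fixed, and the same for all $j$ pairs. On a smaller event of positive probability the rest of the energy lies in a fixed unit cube. For large $j$ this gives (M).

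In particular (M) holds if $P$ has a positive density on a manifold, $\phi$ is $C^1$, and some $H_W$ has rank $p$ at one point as a function of the interior spins.

**Theorem 5.1.** *Assume* (M). *Let $Q\in\Lambda_\rho$ be ergodic, let $Q_W$ be equivalent to $P^W$, and let $u=Q\phi\in\Delta$. Then the function $I$ of (1.4) is the lower semicontinuous envelope of the restriction of $h$ to $\Gamma_u$. If $\phi$ is bounded, the rate in Theorem 4.1 is therefore*
$$J^u(R)=\begin{cases}h(R)-h(\Gamma_u)&\text{if }R\phi=u,\\ \infty&\text{otherwise.}\end{cases}\tag{5.1}$$

For bounded energies the data and the boundary spins can be dispensed with. Let $v_n(u)\in G$ be obtained from $n^du$ by rounding down the first $p_1$ coordinates.

**Theorem 5.2.** *Let $\phi$ be bounded and assume* (M). *For each $\Omega$ and Lebesgue almost every $u\in\Delta$, the laws $\gamma_n=P^{V_n}(\cdot\mid H_{V_n}=v_n(u))$ satisfy (1.1) with $J=J^u$. For every $u\in\Delta$ there is a $t\in\mathbb R^p$ such that all zeros of $J^u$ are Gibbs measures for the potential $-t\cdot\phi$ with a priori measure $P$.*

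Uniqueness of the Gibbs measure is not assumed. The proofs use two lemmas. Write $\lambda_n=\lambda\otimes P^{\partial V_n}$.

**Lemma 5.1.** *Let $u\in\Delta$, $R\in\Gamma_u$ and $\varepsilon>0$. Let $f$ be local, let $g$ be a real Lipschitz function, and put $F=n^dg(n^{-d}\Sigma_{V_n}f)$. There is an $\eta>0$ such that for all large $n$*
$$E_P(e^F;\,U_{V_n}\in A)\ge\exp\{n^d(g(Rf)-h(R)-\varepsilon)\}\,\lambda_n(A)$$
*for every Borel subset $A$ of*
$$D_n=\Big\{(v,\zeta):|v-n^du|\le\eta n^d,\ \sum_{j\in\partial V_n}\rho(\zeta_j)\le n^{d-1/2}\Big\}.$$

**Proof.** We reserve a small part of the cube for adjusting the energy. After shrinking $B$, there is a $\rho_0$ with $P\{\rho\le\rho_0\}>0$ such that $\rho\le\rho_0$ at all coordinates of points of $B$. By (M) there is a pm $\sigma$ on $S^W$, with bounded density, under which $U_W$ has the normalized law $\lambda\otimes P^{\partial W}$ on $(v_0+C)\times B$. A translate of $W$ carrying this law will be called a *regulator*. Its energy is uniform on $v_0+C$ and independent of its boundary spins.

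If $V_k$ is tiled by independent regulators, then $k^{-d}H_{V_k}$ is bounded, and its mean is $u_0+O(1/k)$ for some $u_0$. Since $u\in\Delta$, there are $\beta>0$ and $R_1\in\Lambda_\rho$ with $R_1\phi=u+\beta(u-u_0)$. For small $\delta>0$ put
$$\alpha=\frac{\delta}{(1-\delta)\beta},\qquad R'=(1-\alpha)R+\alpha R_1.$$
Then $(1-\delta)R'\phi+\delta u_0=u$, $R'f=Rf+O(\delta)$ and $h(R')=h(R)+O(\delta)$.

Let $k\ge1/\delta$ be a multiple of the side of $W$. Fix boundary spins $\zeta$ as in $D_n$, and define a pm $\nu$ on the interior spins of $V_n$ as follows. Cover all but $O(n^{d-1})$ interior sites by disjoint tiles of side $k$. Fill a fraction $\delta+o(1)$ of the tiles with regulators, and give each other tile the law $R'_{V_k}$. Give each remaining site the law $P(\cdot\mid\rho\le\rho_0)$. Take all these pieces independent.

There are $m\sim\delta n^d/|W|$ regulators. Let $\Xi$ be the sum of their energies, and let $\xi$ consist of all spins outside their interiors. Then $H_{V_n}=\Xi+\Theta(\xi)$ for a $G$-valued function $\Theta$, and $\Xi$ is independent of $\xi$.

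The windows not contained in one tile contribute at most $r^d\sum\rho(x_j)$ to $|H_{V_n}|$. Here $j$ runs over the boundaries of the tiles, the remaining sites and $\partial V_n$. With probability tending to one this contribution is $O(n^d/k)$. Fix $k$ sufficiently large and apply the law of large numbers to the tiles. We obtain an event depending only on $\xi$, with probability at least $\frac12$ for large $n$ uniformly in $\zeta$, on which
$$|\Theta+\nu\Xi-n^du|\le m/8,\qquad n^{-d}F\ge g(Rf)-O(\delta),\qquad n^{-d}\log\frac{d\nu}{dP^{V_n\setminus\partial V_n}}\le h(R)+O(\delta).$$
The constants in $O(\delta)$ do not depend on $\delta$, $k$ or $n$.

The $\lambda$-density of $\Xi$ is at least $4^{-pm}$ within distance $m/4$ of its mean $\nu\Xi$. For integer coordinates this is clear. For a sum of $m$ uniform variables on $[0,1]$ and a value $t\in[m/4,3m/4]$, it follows by restricting the $i$th partial sum to within $\frac18$ of $it/m$ for each $i<m$.

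Take $\eta=\delta/(9|W|)$, so that $\eta n^d\le m/8$ for large $n$. Changing measure from $P$ to $\nu$ gives
$$E_P(e^F;\,U_{V_n}\in A\mid x_{\partial V_n}=\zeta)\ge\tfrac12\,4^{-pm}\exp\{n^d(g(Rf)-h(R)-O(\delta))\}\,\lambda\{v:(v,\zeta)\in A\}.$$
Integrate over $\zeta$ and take $\delta$ small. □

**Lemma 5.2.** *Let $Q$ be as in Theorem 5.1. If $\Pr\{U_{V_n}(Y)\in A_n\}\to1$, then $\liminf n^{-d}\log\lambda_n(A_n)\ge0$.*

**Proof.** By (M) and the Lebesgue decomposition there is a set $D\subset S^W$, $P^W(D)>0$, such that the law of $U_W$ under the restriction of $P^W$ to $D$ is at most $c'\lambda\otimes P^{\partial W}$ for some finite $c'$. Then $Q_W(D)>0$.

Let $V'$ be a cube of fixed size, and let $D'$ be the event that the configuration belongs to $D$ on some translate of $W$ inside $V'$. By ergodicity we can take $V'$ so large that $Q(D')\ge\frac34$. Place $V'$ and a disjoint cube $V''$ of side $n-O(1)$ in the interior of $V_n$. Put $Q'=Q_{V''}\otimes P^{V_n\setminus V''}$. Then
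$$K(Q_{V_n},Q')=K(Q_{V_n},P^{V_n})-K(Q_{V''},P^{V''})=o(n^d).$$

Under $Q'$ the spins on a translate $W'\subset V'$ of $W$ have law $P^{W'}$ and are independent of the others. Also $H_{V_n}-H_{W'}$ does not depend on the interior spins of $W'$. Since $\lambda$ is translation invariant, summing over $W'$ gives
$$Q'(D'\cap\{U_{V_n}\in A_n\})\le|V'|\,c'\lambda_n(A_n).$$
The same event has $Q$-probability at least $\frac12$ for large $n$. Now apply (2.2). □

**Proof of Theorem 5.1.** Both $I$ and the envelope of $h$ on $\Gamma_u$ are convex and have compact level sets. By convex duality and (4.4), it suffices to show for each real local $f$ that
$$\Psi(f)=\sup_{R\in\Gamma_u}\{Rf-h(R)\}.\tag{5.2}$$

Let $R\in\Gamma_u$ and $\varepsilon>0$. Apply Lemma 5.1 with $g(z)=z$, so that $F=\Sigma_{V_n}f$. Let $A_n$ be the set of values of $U_{V_n}$ in $D_n$ at which
$$E_P(e^F\mid U_{V_n})\le\exp\{n^d(\Psi(f)+\varepsilon)\}\,L_{V_n}.$$
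Then $\Pr\{U_{V_n}(Y)\in A_n\}\to1$. This follows from the definition of $\Psi(f)$, the ergodic theorem for $\phi$, and Markov's inequality for the boundary sum. Hence
$$\exp\{n^d(\Psi(f)+\varepsilon)\}\ge E_P(e^F;\,U_{V_n}\in A_n)\ge\exp\{n^d(Rf-h(R)-\varepsilon)\}\,\lambda_n(A_n).$$
By Lemma 5.2, $\Psi(f)\ge Rf-h(R)$.

For the converse take the kernel $\kappa_k$ which gives equality in (4.2). Modify it by keeping the original configuration whenever the proposed one has $\max_j\rho(x_j)>N$. The modified kernel $\kappa$ is conservative.

As $N\to\infty$, the density of $Q_{V_k}\kappa$ converges in $L^1$ to that of $Q_{V_k}\kappa_k$, and it is bounded by the sum of the latter density and $q_{V_k}$. By dominated convergence the information converges as well. Lemma 2.1(b) now shows that, for suitable $N=N(k)$,
$$\liminf_{k\to\infty}\{Q^\kappa f-h(Q^\kappa)\}\ge\Psi(f).$$
Moreover $Q^\kappa\in\Lambda_\rho$. Since $\kappa^{(m)}$ preserves $H_{V_{km}}$ for every $m$, we have $Q^\kappa\phi=u$. So $Q^\kappa\in\Gamma_u$, and (5.2) follows.

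For bounded $\phi$ the set $\{R\phi=u\}$ is closed, which gives (5.1). □

**Proof of Theorem 5.2.** Let $F$ be as in Lemma 5.1, with $g=-N|\cdot-z|$. Put
$$s_g(u)=\sup_{R\in\Gamma_u}\{g(Rf)-h(R)\}.$$
This function is finite and concave on $\Delta$, hence continuous there. Let $p_n^g$ be the $\lambda$-density of the absolutely continuous part of the measure $E_P(e^F;H_{V_n}\in\cdot)$. We show that
$$n^{-d}\log p_n^g(v_n(u))\to s_g(u)\quad\text{for almost every }u\in\Delta.\tag{5.3}$$

Fix $u_1\in\Delta$ and $\varepsilon>0$, and let $\eta$ be small. By Lemma 5.1, for large $n$,
$$p_n^g\ge\exp\{n^d(s_g(u_1)-\varepsilon)\}\quad\lambda\text{-almost everywhere on }\{|v-n^du_1|\le\eta n^d\}.$$
By the unconditional LDP and the upper bound in Varadhan's lemma, the integral of $p_n^g$ over the same set is at most $\exp\{n^d(s_g(u_1)+\varepsilon)\}$ for large $n$.

The map $v_n$ sends Lebesgue measure to $n^{-dp}\lambda$. So, by Markov's inequality and the Borel–Cantelli lemma, for almost every $u$ with $|u-u_1|<\eta/2$ all limit points in (5.3) lie within $2\varepsilon$ of $s_g(u_1)$. We may take $\eta$ so small that $s_g$ varies by at most $\varepsilon$ on this ball. Countably many such balls cover $\Delta$, and (5.3) follows.

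At $\lambda$-almost every $v$ with $p_n^0(v)>0$ we have $E_P(e^F\mid H_{V_n}=v)=p_n^g(v)/p_n^0(v)$. Thus, for almost every $u$, the limits in Lemma 2.3 exist and equal
$$s_g(u)-s_0(u)=\sup_R\{-N|Rf-z|-J^u(R)\}.$$
As $N\to\infty$ this decreases to $-J^u(\{R:Rf=z\})$, because $J^u$ has compact level sets. Lemma 2.3, with $u$ as the random element, gives (1.1).

Finally, the convex function $u\mapsto h(\Gamma_u)$ has a subgradient $t$ at each $u\in\Delta$. The zeros of $J^u$ then minimize $h(R)-t\cdot R\phi$ over $\Lambda$. For a bounded potential of finite range these minimizers are exactly the stationary Gibbs measures (Georgii (1988), Theorem 15.39). □

The last two examples show why (1.4) is phrased in terms of accessible laws and of an envelope.

**Example 5.1.** Without (M), formula (5.1) can fail for a bounded real energy. Let $d=1$, $r=2$, and let $P$ be Lebesgue measure on $[0,1]$. Let $\phi$ be a Borel injection of $[0,1]^2$ into a bounded set of reals which is linearly independent over the rationals. Such injections exist by von Neumann (1928).

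Then $H_V$ determines the consecutive pairs of observations, and hence almost surely the whole sample. So $J(Q)=0$ and $J=\infty$ elsewhere. Conditioning on a shell $\{|n^{-1}H_{V_n}-Q\phi|\le\eta\}$, in contrast, leaves a finite rate at every $R$ with $R\phi=Q\phi$ and $h(R)<\infty$.

**Example 5.2.** For an unbounded energy the zeros of $J$ need not satisfy the constraint. Let $r=1$ and $\phi(x)=\rho(x)=x$ on $[0,\infty)$. Let $P$ have density $2(1+x)^{-3}$, which has mean 1, and let $Y$ be i.i.d. exponential with mean 2.

The pm $(1-\alpha)P+\alpha P(\cdot\mid x>t)$ has mean 2 for some $\alpha=O(1/t)$, and its information is then $O(t^{-1}\log t)$. The corresponding i.i.d. fields lie in $\Gamma_2$ and converge to $P^{\mathbb Z^d}$. By Theorem 5.1, $h_*=0$ and $J(P^{\mathbb Z^d})=0$, although this field has mean 1. This is the familiar condensation effect, studied for shells by Nam (2020).

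## References

[1] Akcoglu, M. A. and Krengel, U. (1981). Ergodic theorems for superadditive processes. *J. Reine Angew. Math.* **323** 53–67.

[2] Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* **13** 1292–1303.

[3] Blackwell, D. (1956). On a class of probability spaces. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **2** 1–6.

[4] Cattiaux, P. and Gozlan, N. (2007). Deviations bounds and conditional principles for thin sets. *Stochastic Process. Appl.* **117** 221–250.

[5] Comets, F. (1989). Large deviation estimates for a conditional probability distribution. Applications to random interaction Gibbs measures. *Probab. Theory Related Fields* **80** 407–432.

[6] Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

[7] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

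[8] Derriennic, Y. (1983). Un théorème ergodique presque sous-additif. *Ann. Probab.* **11** 669–677.

[9] Deuschel, J.-D., Stroock, D. W. and Zessin, H. (1991). Microcanonical distributions for lattice gases. *Comm. Math. Phys.* **139** 83–101.

[10] Diaconis, P. and Freedman, D. A. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* **1** 381–410.

[11] Dobrushin, R. L. and Tirozzi, B. (1977). The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.* **54** 173–192.

[12] Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38** 2009–2012.

[13] Föllmer, H. and Orey, S. (1988). Large deviations for the empirical field of a Gibbs measure. *Ann. Probab.* **16** 961–977.

[14] Gamboa, F., Klein, T. and Prieur, C. (2012). Conditional large and moderate deviations for sums of discrete random variables. Combinatoric applications. *Bernoulli* **18** 1341–1360.

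[15] Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions*. de Gruyter, Berlin.

[16] Georgii, H.-O. (1993). Large deviations and maximum entropy principle for interacting random fields on $\mathbb Z^d$. *Ann. Probab.* **21** 1845–1875.

[17] Georgii, H.-O. (1995). The equivalence of ensembles for classical systems of particles. *J. Statist. Phys.* **80** 1341–1378.

[18] Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7** 553–586.

[19] Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. Ser. B* **30** 499–510.

[20] Lanford, O. E. (1973). Entropy and equilibrium states in classical statistical mechanics. *Lecture Notes in Physics* **20** 1–113. Springer, Berlin.

[21] Nam, K. (2020). Large deviations and localization of the microcanonical ensembles given by multiple constraints. *Ann. Probab.* **48**. arXiv:1809.04138.

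[22] Olla, S. (1988). Large deviations for Gibbs random fields. *Probab. Theory Related Fields* **77** 343–357.

[23] Ornstein, D. and Weiss, B. (1983). The Shannon–McMillan–Breiman theorem for a class of amenable groups. *Israel J. Math.* **44** 53–60.

[24] Seppäläinen, T. (1993). Large deviations for lattice systems I. Parametrized independent fields. *Probab. Theory Related Fields* **96** 241–260.

[25] von Neumann, J. (1928). Ein System algebraisch unabhängiger Zahlen. *Math. Ann.* **99** 134–141.
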